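# A Converse to Redistribution of Mass: Reducing Regression to the Estimation of One Censored Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistribution-of-mass estimators of censored quantiles need a preliminary estimate of the conditional survival function, which is expensive when there are many covariates. We ask whether another method could avoid this cost. Assume conditionally independent censoring, the usual density and positivity bounds, and an arbitrary covariate distribution. Let the observable subdistribution functions lie in any function class that is closed under affine rescaling and admits an extra covariate. We prove that one quantile of the survival time can be estimated in polynomial time if and only if the whole conditional survival function on the follow-up interval can. No complexity conjecture is used. The proof converts any quantile estimator with accuracy $\varepsilon$ from $n\ge\varepsilon^{-2}$ observations into a regression method with squared error $O(\varepsilon)$ from $O(n^2)$ observations. Under a mild condition on the estimator's error at smaller sample sizes, $O(n^2\varepsilon)$ observations suffice, and this is sharp for the submodel used. The conversion also works when the conditional quantile is exactly linear, provided the regression responses come in conditionally independent pairs. Consequences for dimension reduction are given.

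*Key words and phrases.* Censored quantile regression; computational complexity; dimension reduction; generalized Kaplan–Meier estimator; nuisance function; redistribution of mass.

## 1 Introduction

Let $T\ge0$ be a survival time and $\mathbf X$ a vector of covariates. We observe independent copies of $(Y,\mathbf X,d)$, where
$$Y=\min(T,C),\qquad d=I(T\le C),$$
and the censoring time $C$ is independent of $T$ given $\mathbf X$. Write $F_0(\cdot|\mathbf x)$ and $G(\cdot|\mathbf x)$ for the conditional distribution functions of $T$ and $C$. Let $Q_\tau(\mathbf x)$ be the conditional $\tau$th quantile of $T$, and $q_\tau$ the unconditional one.

Without censoring, $q_\tau$ is estimated by sorting and a linear $Q_\tau$ by linear programming, however complicated $F_0$ may be. With censoring, the standard methods first estimate a conditional distribution. Efron's (1967) redistribution of mass (RDW) moves each censored observation to the right according to $F_0$. Wang and Wang (2009) and Kong and Xia (2017) therefore begin with a generalized Kaplan–Meier estimator (Beran, 1981). Kong, Linton and Xia (2013) and Leng and Tong (2013) estimate $G$ instead. Portnoy (2003) and Peng and Huang (2008) avoid smoothing by modelling the lower quantiles linearly. He, Pan, Tan and Zhou (2022) make that approach scalable, assuming no censoring below the lowest modelled quantile.

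Kong and Xia (2017) study the effect of the preliminary estimator, argue that RDW is the preferable weighting, and apply it to dimension reduction. Their preliminary step smooths over all the covariates before any reduction takes place. This raises a question that precedes the choice of weights: *can a censored quantile be easy to estimate when the preliminary estimate is hard to obtain?*

One might expect so, because functionals are often easier than the functions that define them. Higher-order estimators improve on plug-in rates (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008). Explained variance can be estimated from samples too small for prediction (W. Kong and Valiant, 2018). The lower bounds known to us do not settle the matter. Robins and Ritov (1997) treat unrestricted nuisance functions. Balakrishnan, Kennedy and Wasserman (2023) and Gu, Yin, Cai and Fan (2026) study the best use of black-box nuisance estimators. Verchand, Pensia, Haque and Kuditipudi (2026) prove computational bounds for Gaussian missing-data problems and restricted families of algorithms. Our question concerns an arbitrary function class and an arbitrary algorithm, possibly tailored to that class.

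Under the density and positivity bounds of Section 3, we obtain the following answers.

- **Equivalence.** Suppose that the design is arbitrary and that the observable subdistribution functions belong to a class with two closure properties, [A2] and [A4]. Then three tasks are equivalent up to polynomial cost: estimating the number $q_\tau$, binary regression over the class, and estimating $F_0$ on the follow-up interval. Whenever any method estimates $q_\tau$ in polynomial time, an RDW estimator does too (Corollary 1).

- **Sample size.** Accuracy $\varepsilon$ for $q_\tau$ from $n\ge\varepsilon^{-2}$ observations yields squared regression error $O(\varepsilon)$ from $O(n^2)$ observations. This becomes $O(n^2\varepsilon)$ if the quantile error grows at most in inverse proportion to the sample size (Theorem 1). The estimator need only be valid on a small submodel, and for that submodel the second bound is sharp (Proposition 1).

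- **Correct specification does not remove the difficulty.** The same conversion applies to estimators that assume $Q_u$ to be exactly linear for all $u\ge\tau^*$, for any fixed $\tau^*>0$. It then solves regression with two conditionally independent responses per design point (Theorem 2).

The closest earlier results are in learning theory. Vadhan (2017) and Kothari and Livni (2018) turn tests against random labels into learners, using Yao's (1982) hybrid argument followed by boosting. Kothari and Livni's sample size is cubic in that of the test. Our setting is different, and the quadratic bound comes from working with logarithmic loss. Three further ideas are borrowed. Updating a model until a test cannot distinguish it from the truth follows Trevisan, Tulsiani and Vadhan (2009) and Dwork, Kim, Reingold, Rothblum and Yona (2021). Turning a distinguisher into a likelihood gain appears in Alvarez-Melis, Garg and Kalai (2022). Extracting an estimator from the chain rule is familiar from Yang and Barron (1999).

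Section 2 describes the procedures, and Section 3 gives the assumptions and the submodels. Section 4 states the main results, and Section 5 applies them to dimension reduction. All proofs are in the Appendix.

## 2 The estimation method

We first pass from regression to quantiles, along classical lines. Take $[0,1]$ as the follow-up interval and let
$$H_j(t|\mathbf x)=P(Y\le t,\ d=j\mid\mathbf X=\mathbf x),\qquad j=0,1.$$
For an integer $L$, put $t_l=l/L$. Apply a regression method with values in $[0,1]$ to each response $I(Y\le t_l,d=j)$, using the same sample throughout. Set $\hat H_j(0|\mathbf x)=0$, and replace the estimates by their running maxima in $l$. With $M$ as in [A1] below, define
$$\hat F(t|\mathbf x)=1-\exp\Big\{-\sum_{l\ge1:\,t_l\le t}\frac{\hat H_1(t_l|\mathbf x)-\hat H_1(t_{l-1}|\mathbf x)}{\max\{1-\hat H_0(t_{l-1}|\mathbf x)-\hat H_1(t_{l-1}|\mathbf x),\,1/M\}}\Big\}.\tag{1}$$
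On a fresh sample of size $n_0$, redistribution assigns to $[0,t]$ the masses
$$\hat\omega_i(t)=I(Y_i\le t)\Big\{d_i+(1-d_i)\frac{\hat F(t|\mathbf X_i)-\hat F(Y_i|\mathbf X_i)}{1-\hat F(Y_i|\mathbf X_i)}\Big\}.$$
The quantile estimators are
$$\hat q_u=\int_0^1I\Big\{\frac1{n_0}\sum_i\hat\omega_i(t)<u\Big\}dt,\qquad \hat Q_u(\mathbf x)=\int_0^1I\{\hat F(t|\mathbf x)<u\}\,dt.\tag{2}$$

We now describe the reverse passage. Let $r\in\{1,2\}$. A regression observation consists of $\mathbf X\sim P$ and $r$ conditionally independent binary responses with mean $m(\mathbf X)$. Denote their sum by $D$, and the norm of $L^2(P)$ by $\|\cdot\|$.

A *forecast* is a measurable family $\pi(\cdot|\mathbf x)$ of strictly positive probability vectors on $\{0,\dots,r\}$. Its regression function is $\mu_\pi(\mathbf x)=r^{-1}\sum_bb\,\pi(b|\mathbf x)$. We call $D$ *genuine* if it is drawn from $\mathrm{Binomial}(r,m(\mathbf X))$, and *synthetic* if it is drawn from $\pi(\cdot|\mathbf X)$.

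A *check of size $n$ and resolution $\delta$* is a randomized algorithm $\Psi$ that maps $\{\mathbf X_i,\pi(\cdot|\mathbf X_i),D_i\}_{i\le n}$ to $\{0,1\}$ and satisfies, for every forecast $\pi$,
$$\begin{aligned}&P(\Psi=1)\le1/4&&\text{for synthetic responses},\\&P(\Psi=1)\ge3/4&&\text{for genuine responses, if }\|\mu_\pi-m\|^2>\delta.\end{aligned}\tag{3}$$
We shall show that a quantile estimator provides a check. The check is then used to update the forecast.

1. Draw $n$ fresh genuine observations and an index $i$ uniformly from $\{1,\dots,n\}$.
2. Keep all the covariates, and keep the responses in positions before $i$. Generate $n$ independent completions. Each consists of synthetic responses for the positions after $i$, together with the random numbers used by $\Psi$. Store them.
3. For any $(\mathbf x,b)$, put $(\mathbf x,\pi(\cdot|\mathbf x),b)$ in position $i$. Let $\hat w(\mathbf x,b)$ be one plus the average of $\Psi$ over the stored completions, and set
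$$\pi^+(b|\mathbf x)=\frac{\pi(b|\mathbf x)\,\hat w(\mathbf x,b)}{\sum_{b'}\pi(b'|\mathbf x)\,\hat w(\mathbf x,b')}.\tag{4}$$

The update is repeated, and one iterate is selected by least squares on a validation sample. As long as the error exceeds $\delta$, each update uses $n$ observations and lowers the expected logarithmic loss by at least $1/(7n)$. This is the source of the exponent two.

## 3 Notations and assumptions

Fix $0<\tau^*\le\tau<1$ and a constant $M$, sufficiently large in terms of $\tau$. The letters $c,c_1,c_2$ denote positive constants depending only on $\tau,\tau^*$ and $M$; the value of $c$ may change. The covariate space is arbitrary unless specified. Algorithms are measurable and may be randomized. Their cost counts observations, random draws and elementary operations on real numbers. For an estimated function it includes the cost of one evaluation.

Let $\mathcal G$ be a class of measurable functions of $\mathbf x$ with values in $[0,1]$.

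[A1] Given the covariates, $T$ and $C$ are independent and have densities $f_0$ and $g$ on $[0,1]$. On that interval $1/M\le f_0\le M$ and $g\le M$. Moreover, $P(Y>1|\mathbf X)\ge1/M$.

[A2] If $m\in\mathcal G$ and $a_0,a_1\in[0,1]$, then $a_0(1-m)+a_1m\in\mathcal G$.

[A3] $H_j(t|\cdot)\in\mathcal G$ for $j=0,1$ and all $t\in[0,1]$.

[A4] For a sequence of classes $\mathcal G_p$ on $[0,1]^p$, the class $\mathcal G_{p+1}$ contains $(\mathbf x,v)\mapsto v$, and contains $(\mathbf x,v)\mapsto m(\mathbf x)$ for every $m\in\mathcal G_p$.

We allow $C=\infty$. Condition [A3] is the usual assumption of smoothness in $\mathbf x$, uniformly in $t$, with a general class in place of a Hölder ball. Conditions [A2] and [A4] hold for 1-Lipschitz functions of a fixed number of coordinates or linear indices, for monotone 1-Lipschitz single-index functions, and for additive functions with 1-Lipschitz components. No convexity or entropy condition is imposed.

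The reductions use only two small submodels, which we now define. Put
$$\lambda=-2\log(1-\tau),\qquad\eta=\tau^*/2,\qquad\ell=\eta/(4\lambda),\qquad I_j=((j-1)\ell,j\ell].$$
Consider vectors $\boldsymbol\rho$ with $1=\rho_0\ge\rho_1\ge\dots\ge\rho_4\ge1-\eta$. Let $\rho(t)$ interpolate the values $\rho(j\ell)=\rho_j$ linearly, and be constant after $4\ell$. Let $T$ and $C$ be independent, with respective hazards
$$\lambda-\frac{\rho'(t)}{\rho(t)}I(t\in I_2\cup I_4)\qquad\text{and}\qquad-\frac{\rho'(t)}{\rho(t)}I(t\in I_1\cup I_3).\tag{5}$$
Write $K_{\boldsymbol\rho}$ for the resulting law of $(Y,d)$.

Given $D$, let $\mathbf B$ be uniform over the binary $r$-vectors with sum $D$. With $a=\eta/2$ and $U_j=1-aB_j$, define $\boldsymbol\rho(\mathbf B)=(\rho_1,\dots,\rho_4)$ by
$$\boldsymbol\rho(\mathbf B)=\begin{cases}(1-\eta B_1,\ 1-\eta,\ 1-\eta,\ 1-\eta),&r=1,\\(U_1,\ U_1U_2,\ (1-a)U_2,\ (1-a)^2),&r=2.\end{cases}\tag{6}$$
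These vectors satisfy the required inequalities.

The submodel $\mathcal T_r(P,\mathcal G)$ is obtained as follows. Choose $m\in\mathcal G$, a forecast $\pi$, and either genuine or synthetic responses. Draw $\mathbf X\sim P$. Given $\mathbf X$, let $T$ and $C$ be independent, with the hazards (5) for the vector
$$\bar{\boldsymbol\rho}(\mathbf X)=E\{\boldsymbol\rho(\mathbf B)\mid\mathbf X\}.$$
The recorded covariates are $(\mathbf X,\mathbf V)$, where
$$\mathbf V=\mu_\pi(\mathbf X)\quad(r=1),\qquad\mathbf V=\big(\mu_\pi(\mathbf X),\ \pi(2|\mathbf X),\ Q^\pi(\mathbf X)\big)\quad(r=2).$$
Here $Q^\pi$ is the conditional $\tau$th quantile of $T$ in the synthetic case. The same $\mathbf V$ is recorded in both cases.

## 4 The reductions and the equivalence

We begin with the properties of the submodels. Let $J(\boldsymbol\rho)=\rho_2\rho_4/(\rho_1\rho_3)$.

**Lemma 1.** *The map $\boldsymbol\rho\mapsto K_{\boldsymbol\rho}$ is affine. Every law in $\mathcal T_r(P,\mathcal G)$ satisfies [A1] and has censoring probability at most $\tau^*/2$. For $u\ge\tau^*$,*
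$$Q_u(\mathbf x)=\frac1\lambda\log\frac{J(\bar{\boldsymbol\rho}(\mathbf x))}{1-u},\qquad q_u=\frac1\lambda\log\frac{EJ(\bar{\boldsymbol\rho}(\mathbf X))}{1-u}.\tag{7}$$
*At $u=\tau$, both lie in $[0,1/2]$. When $r=2$, each $Q_u$ with $u\ge\tau^*$ is constant in the genuine case, and equals $V_3$ plus a constant in the synthetic case.*

An estimator *has accuracy $\varepsilon$* on a model if, under each law in the model, its error is at most $\varepsilon$ with probability at least $9/10$.

**Theorem 1.** *Let $P$ be any covariate distribution and let $\mathcal G$ satisfy [A2]. Let $\varepsilon,\beta\in(0,1)$. Suppose that an algorithm $\mathcal A$ estimates $q_\tau$ with accuracy $\varepsilon$ on $\mathcal T_1(P,\mathcal G)$ from $n\ge\varepsilon^{-2}$ observations.*

*(i) There is a binary regression procedure using at most $cn^2/\beta$ observations such that, for every $m\in\mathcal G$,*
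$$P\big(\|\hat m-m\|^2\le c\varepsilon\big)\ge1-\beta.$$

*(ii) If $\mathcal A$ also has accuracy $\varepsilon n/n'$ from $n'$ observations for every $n'\le n$, then $cn^2\varepsilon/\beta$ observations suffice.*

*The procedure depends on $P$ and $\mathcal G$ only through runs of $\mathcal A$. The number of runs and of other operations is polynomial in $n/\beta$.*

The condition in (ii) holds whenever the accuracy is given by a bound $An^{-\kappa}$, valid for all $n$, with $0<\kappa\le1$.

In Theorem 1 the covariates serve only to explain the censoring. The next result treats quantile regression proper.

**Theorem 2.** *Let $P,\mathcal G,\varepsilon,\beta$ be as in Theorem 1. Suppose that $\mathcal A$ estimates the function $Q_\tau$ with accuracy $\varepsilon$ on $\mathcal T_2(P,\mathcal G)$ from $n\ge\varepsilon^{-2}$ observations. The error is the mean of $|\hat Q-Q_\tau|$ over the covariates. Then the conclusions of Theorem 1 hold for regression with two conditionally independent binary responses at each design point.*

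Without censoring, the task in Theorem 2 is a linear quantile regression on $\mathbf V$, whatever $\mathcal G$ may be. With a small amount of censoring, all of it below the $\tau^*$th quantile, solving it requires an algorithm strong enough to learn $\mathcal G$ from paired responses.

For the opposite direction we have the following.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and suppose that a binary regression method satisfies $E\|\hat m-m\|^2\le\varepsilon$ under $P$ for all $m\in\mathcal G$. Use it in (1) and (2), with $L=\lceil\varepsilon^{-1/3}\rceil$ and $n_0=L^2$. For every law with $\mathbf X\sim P$ satisfying [A1] and [A3],*
$$E\sup_{t\le1}|\hat F(t|\mathbf X)-F_0(t|\mathbf X)|^2\le c\varepsilon^{2/3},$$
$$E\sup_{0<u<1}|\hat Q_u(\mathbf X)-\min\{Q_u(\mathbf X),1\}|+E\sup_{0<u<1}|\hat q_u-\min(q_u,1)|\le c\varepsilon^{1/3},$$
*where $\mathbf X$ is independent of the data.*

Call a sequence of problems, indexed by $p$, *tractable* if one algorithm attains expected error at most $\varepsilon$, uniformly over the model, at a cost polynomial in $p$ and $1/\varepsilon$.

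**Corollary 1.** *Let the classes $\mathcal G_p$ satisfy [A2] and [A4]. Consider all laws with covariates in $[0,1]^p$ that satisfy [A1] and [A3] for $\mathcal G_p$. The following are equivalent.*

*(a) Estimation of $\min(q_\tau,1)$ is tractable.*

*(b) Binary regression over $\mathcal G_p$, with squared error and arbitrary design, is tractable.*

*(c) Estimation of $F_0$, with error $\sup_{t\le1}|\hat F(t|\mathbf X)-F_0(t|\mathbf X)|$, is tractable.*

*When they hold, (2) estimates all conditional and unconditional quantiles, truncated at one, uniformly in the level and at polynomial cost.*

The sample size in Theorem 1(ii) has the right order in both $n$ and $\varepsilon$.

**Proposition 1.** *Let $P$ be uniform on $k\ge\varepsilon^{-2}$ points. Let $\mathcal G$ consist of all $[0,1]$-valued functions with oscillation at most $\varepsilon^{1/3}$. The hypotheses of Theorem 1(ii) hold with $n$ of order $\sqrt k/\varepsilon$. For any fixed $A>0$ and all sufficiently small $\varepsilon$, attaining $\|\hat m-m\|^2\le A\varepsilon$ with probability $1/2$ throughout $\mathcal G$ requires a number of observations of order at least $k/\varepsilon$, which is the order of $n^2\varepsilon$.*

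**Remark 1.** The synthetic laws cannot be dropped from Theorem 1. Let $X_1$ be a fair sign and let $X_2$ be independent and uniform on $2k$ points. Let $\mathcal G$ consist of the $[0,1]$-valued functions $a_0+a_1\{X_1+\sigma(X_2)\}$, with $\sigma$ a sign function of mean zero. The law of $m(\mathbf X)$ is determined by $Em(\mathbf X)$ and $EX_1m(\mathbf X)$. Under genuine laws, $q_\tau$ can therefore be estimated at a cost free of $k$, whereas learning $m$ needs order $k$ observations. Condition [A4] excludes such examples.

**Remark 2.** The proof of Theorem 1 uses $\mathcal A$ only to estimate $EJ(\bar{\boldsymbol\rho}(\mathbf X))$. On $\mathcal T_1$, both $P(T>1/2)$ and $E\min(T,1)$ are nonconstant affine functions of this quantity. The theorem therefore holds for this survival probability and for the restricted mean as well.

**Remark 3.** Corollary 1 allows polynomial losses, so it does not compare asymptotic variances. Proposition 1 concerns $\mathcal T_1$; an estimator valid on a larger model might imply more. Theorem 2 needs paired responses, and we do not obtain a two-sided equivalence for the exactly linear model.

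## 5 Applications to dimension reduction

Kong and Xia (2014, 2017) recover the central subspace from outer products of quantile gradients, integrated over levels. At $u=F_0(t|\mathbf x)$ we have $\nabla F_0(t|\mathbf x)=-f_0(t|\mathbf x)\nabla Q_u(\mathbf x)$. A reweighted version of their matrix is thus
$$\Sigma=\int_0^1E\{\nabla F_0(t|\mathbf X)\nabla F_0(t|\mathbf X)^\top\}\,dt.$$
For Gaussian $\mathbf X$, its null space consists of the directions along which the conditional law of $\min(T,1)$ is constant. Its range is therefore the central subspace of $\min(T,1)$. An algorithm for a single censored quantile is enough to estimate this matrix.

**Corollary 2.** *Let $P=N(0,I_p)$ and suppose that the hypotheses of Theorem 1(i) hold. Consider laws with design $P$ satisfying [A1], [A3] and*
$$\sup_{t\le1}E\{|\nabla F_0(t|\mathbf X)|^2+|\nabla^2F_0(t|\mathbf X)|^2\}\le M,$$
*where $|\cdot|$ is the Euclidean or Frobenius norm. There is an estimator with $E|\hat\Sigma-\Sigma|\le c\varepsilon^{1/6}$ that uses at most $cn^2/\varepsilon$ observations. The number of runs of $\mathcal A$ and of other operations is polynomial in $n$ and $p$.*

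The reductions also show when an index structure helps. Regression with a monotone 1-Lipschitz link and a unit index vector is tractable for every design on $[0,1]^p$ (Kakade, Kalai, Kanade and Shamir, 2011). All three statements of Corollary 1 hold for that class.

Oscillating links are a known source of hardness in regression (Song, Zadik and Bruna, 2021), and Theorem 2 transfers such hardness to linear quantiles. In the *noisy parity problem*, $\mathbf X$ is uniform on $\{0,1\}^p$ and the response is $\chi_S(\mathbf X)=(-1)^{\sum_{j\in S}X_j}$, with its sign flipped independently with probability $1/4$. The task is to recover $S$. It is widely conjectured to have no polynomial-time solution; see Blum, Kalai and Wasserman (2003) for a subexponential algorithm.

**Corollary 3.** *Fix an integer $s\ge1$, and let $M$ be sufficiently large. Consider the laws with covariates in $[0,1]^p$ that satisfy [A1] and the following conditions:*

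- *$Q_u$ is affine for every $u\ge\tau^*$;*
- *the censoring probability is at most $\tau^*$;*
- *all the $H_j(t|\cdot)$ are functions of the same two linear indices, with coefficient vectors of length at most one and link derivatives up to order $s$ bounded by $M$.*

*If estimation of $Q_\tau$ in mean absolute error is tractable over these laws, then the noisy parity problem can be solved at polynomial cost.*

## Appendix: Proofs

**Proof of Lemma 1.** Write $T=\min(T',T^\circ)$, where $T^\circ$ is exponential with rate $\lambda$ and $T'$ independently carries the rest of the hazard. The time $\min(T',C)$ has survival function $\rho(t)$. With probability $\rho_{j-1}-\rho_j$ it is uniform on $I_j$, and it is then a censoring for odd $j$ and a failure for even $j$. With probability $\rho_4$ it is infinite. This law is affine in $\boldsymbol\rho$, and taking the minimum with $T^\circ$ preserves that property.

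The censoring probability is at most $1-\rho_4\le\eta$. Also $-\rho'/\rho\le2\eta/\ell=8\lambda$. Thus on $[0,1]$ we have $\lambda e^{-\lambda}/2\le f_0\le9\lambda$ and $g\le8\lambda$, while $P(Y>1|\mathbf X)\ge e^{-\lambda}/2$. This gives [A1].

Integrating (5) gives $P(T>t)=J(\boldsymbol\rho)e^{-\lambda t}$ for $t\ge4\ell$. Since $\rho_4\le J(\boldsymbol\rho)\le1$, the value at $4\ell$ is at least $(1-\eta)e^{-\eta}\ge1-\tau^*$. This proves (7), and the range at $u=\tau$ follows from the choice of $\lambda$.

For $r=2$, let $\mu$ be the conditional mean of $B_1$, and $\gamma$ the conditional covariance of $B_1$ and $B_2$. Then
$$\bar\rho_1=1-a\mu,\qquad\bar\rho_2=(1-a\mu)^2+a^2\gamma,\qquad\bar\rho_3=(1-a)(1-a\mu).$$
Hence
$$Q_\tau=q^\circ+\frac1\lambda\log\Big\{1+\frac{a^2\gamma}{(1-a\mu)^2}\Big\},\qquad q^\circ=\frac12+\frac{\log(1-a)}\lambda.\tag{A.1}$$
In the genuine case $\gamma=0$. In the synthetic case $Q_\tau=V_3$ by definition. By (7), the other levels differ from $Q_\tau$ by constants. ∎

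**Proposition A.1.** *Let $m$ and a given function $\mu_0$ take values in $[1/4,3/4]$, with $\|\mu_0-m\|^2\le\Delta$. Suppose that a check has resolution $\delta\le\min(\Delta,1)$ and size $n\ge\delta^{-2}$. For $\beta\in(0,1)$, put $\nu=\lceil154n\Delta/\beta\rceil$. With $\nu$ updates (4) and $2n\nu$ observations, one obtains $\mu_1$ with values in $[1/4,3/4]$ such that $P(\|\mu_1-m\|^2\le2\delta)\ge1-\beta$.*

**Proof.** Let $\mathcal K(\pi)\ge0$ be the Kullback–Leibler divergence of $\mathrm{Binomial}(r,m(\mathbf X))$ relative to $\pi(\cdot|\mathbf X)$, averaged over $\mathbf X$. For an independent genuine pair $(\mathbf X,D)$,
$$\mathcal K(\pi)-E\mathcal K(\pi^+)=E\log\hat w(\mathbf X,D)-E\log\sum_b\pi(b|\mathbf X)\hat w(\mathbf X,b).\tag{A.2}$$

*Step 1: exact averaging.* Fix $\pi$ with $\|\mu_\pi-m\|^2>\delta$, and take a genuine sample of size $n$. For $0\le i\le n$, let $W_i$ be one plus the conditional expectation of $\Psi$ when all covariates and the first $i$ responses are kept, and the other responses are drawn synthetically. Then $W_{i-1}$ is the average of $W_i$ over the $i$th response, with weights $\pi(\cdot|\mathbf X_i)$.

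Let $w$ be the expectation of $\hat w$ over the completions. Inserting $(\mathbf X,D)$ in position $i$ leaves the law of a genuine sample unchanged. So, with $w$ in place of $\hat w$, the right side of (A.2) equals
$$\frac1n\sum_{i=1}^nE\log\frac{W_i}{W_{i-1}}=\frac{E\log W_n-E\log W_0}n\ge\frac1n\Big(\frac34\log2-\frac14\Big).$$
The inequality uses (3) and $z\log2\le\log(1+z)\le z$ for $z\in[0,1]$.

*Step 2: simulation error.* Condition on the sample, the index and $(\mathbf X,D)$. Each $\hat w(\mathbf X,b)$ lies in $[1,2]$, has mean $w(\mathbf X,b)$, and has variance at most $1/(4n)$. The second derivative of the logarithm is at least $-1$ on $[1,2]$. Replacing $w$ by $\hat w$ therefore lowers the first term of (A.2) by at most $1/(8n)$. By Jensen's inequality it does not increase the subtracted term. Since $\frac34\log2-\frac38>\frac17$,
$$\mathcal K(\pi)-E\mathcal K(\pi^+)\ge\frac1{7n}\qquad\text{whenever }\|\mu_\pi-m\|^2>\delta.\tag{A.3}$$

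*Step 3: iteration.* Start from $\pi_0=\mathrm{Binomial}(r,\mu_0)$. Bounding the Bernoulli divergence by the chi-square divergence gives
$$\mathcal K(\pi_0)\le rE\frac{(m-\mu_0)^2}{\mu_0(1-\mu_0)}\le11\Delta.$$
Let $\pi_1,\dots,\pi_\nu$ be the successive updates. Each changes $\mathcal K$ by at most $\log2$, so all expectations are finite. Let $\sigma$ be the first index with $\|\mu_{\pi_\sigma}-m\|^2\le\delta$, or infinity if there is none.

Every update uses fresh data, so (A.3) applies conditionally on the past at each time before $\sigma$. Summing, and using $\mathcal K\ge0$, gives $E\min(\sigma,\nu)\le77n\Delta$. Hence $P(\sigma>\nu)\le\beta/2$.

*Step 4: selection.* On $n\nu$ further observations, minimize the average of $\{\mu_{\pi_j}(\mathbf X)-D/r\}^2$ over $0\le j\le\nu$. Its expectation is $\|\mu_{\pi_j}-m\|^2$ plus a term free of $j$. By Hoeffding's inequality and $n\delta^2\ge1$, all the averages are within $\delta/2$ of their expectations, except with probability at most
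$$2(\nu+1)e^{-\nu/2}\le77/\nu\le\beta/2.$$
The last step uses $n\Delta\ge1$. Outside the two exceptional events, the selected function has squared error at most $2\delta$. Truncation to $[1/4,3/4]$ does not increase it. ∎

**Proposition A.2.** *Suppose that $\mathcal A$ has accuracy $\delta\le1$ from $n\ge\delta^{-2}$ observations, in the setting of Theorem 1 ($r=1$) or Theorem 2 ($r=2$). Then one run of $\mathcal A$ provides a check of size $rn$ and resolution $c_1\delta$, valid for every $m\in\mathcal G$, where $c_1\ge1$.*

**Proof.** From each input $(\mathbf X_i,\pi(\cdot|\mathbf X_i),D_i)$, compute $\mathbf V_i$, draw $\mathbf B_i$, and draw $(Y_i,d_i)$ from $K_{\boldsymbol\rho(\mathbf B_i)}$. Because $K_{\boldsymbol\rho}$ is affine, the law of $(Y_i,d_i)$ given $\mathbf X_i$ is $K_{\bar{\boldsymbol\rho}(\mathbf X_i)}$. For either kind of response, this is exactly a sample from a law in $\mathcal T_r(P,\mathcal G)$. Run $\mathcal A$ on the first $n$ observations and truncate its output to $[0,1]$.

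*Case $r=1$.* Write $\mu=\mu_\pi$. Let $\theta=m$ in the genuine case and $\theta=\mu$ in the synthetic case. By (6),
$$J(\bar{\boldsymbol\rho}(\mathbf x))=\phi(\theta(\mathbf x)),\qquad\phi(z)=\frac{1-\eta}{1-\eta z}.$$
On $[0,1]$ we have $0\le\phi'\le1$ and $\phi''\ge\eta^2$. With $\hat q$ the output of $\mathcal A$, put
$$Z=e^{\lambda(\hat q-1/2)}-\frac1n\sum_{i=1}^n\big[\phi(\mu(\mathbf X_i))+\phi'(\mu(\mathbf X_i))\{D_i-\mu(\mathbf X_i)\}\big].$$
By (7) and Chebyshev's inequality, with probability at least $8/10$ the statistic $Z$ is within $c_2\delta$ of
$$E\{\phi(\theta)-\phi(\mu)-\phi'(\mu)(\theta-\mu)\}.$$
This quantity is zero in the synthetic case, and at least $\eta^2\|m-\mu\|^2/2$ in the genuine case. Thus $\Psi=I(Z>c_2\delta)$ is a check with resolution $4c_2\delta/\eta^2$.

*Case $r=2$.* Write $\mu=\mu_\pi$ and $\gamma=\pi(2|\cdot)-\mu^2$, so that $|\gamma|\le1/4$. Since $a\le1/4$ and $|\log(1+z)|\ge|z|/2$ for $|z|\le1/2$, (A.1) gives
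$$|\gamma|\le\kappa|Q^\pi-q^\circ|,\qquad\kappa=2\lambda/a^2.$$
With $\hat Q$ the output of $\mathcal A$, put
$$Z=\frac1n\sum_{i=n+1}^{2n}\Big[\{B_{i1}-\mu(\mathbf X_i)\}\{B_{i2}-\mu(\mathbf X_i)\}-\kappa|\hat Q(\mathbf X_i,\mathbf V_i)-q^\circ|\Big].$$
Condition on an output with error at most $\delta$. In the genuine case $Q_\tau=q^\circ$, so the mean of $Z$ is at least $\|m-\mu\|^2-\kappa\delta$. In the synthetic case the mean is at most
$$E\gamma-\kappa E|Q^\pi-q^\circ|+\kappa\delta\le\kappa\delta.$$
The summands are bounded and conditionally independent. For a suitable $c_2$, with probability at least $8/10$, we therefore have $Z\ge\|m-\mu\|^2-c_2\delta$ in the genuine case and $Z\le c_2\delta$ in the synthetic case. Take $\Psi=I(Z>c_2\delta)$, which has resolution $2c_2\delta$. ∎

**Proof of Theorems 1 and 2.** Replace each binary response, independently with probability $1/2$, by a fair coin. The regression function becomes $1/4+m/2$, which belongs to $\mathcal G$ by [A2]. Undoing this change multiplies squared errors by four. We may thus assume $1/4\le m\le3/4$. We may also assume $c_1\varepsilon\le1$, since the claim is otherwise trivial.

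For (i), apply Proposition A.1 to the check of Proposition A.2, with $\mu_0=1/2$ and $\Delta=1$.

For (ii), put
$$\delta_j=2^j\varepsilon,\qquad n_j=\lceil2^{-j}n\rceil,\qquad\beta_j=2^{-j/2}\beta/4.$$
Let $j$ run downwards to zero from the largest integer with $c_1\delta_j\le1$. The algorithm has accuracy $\delta_j$ from $n_j$ observations, and $\delta_j^{-2}\le n_j\le2^{1-j}n$.

At stage $j$, apply Proposition A.1 with resolution $c_1\delta_j$, failure probability $\beta_j$ and $\Delta=4c_1\delta_j$. Start the first stage from $1/2$, which is allowed because $\Delta>1$ there. Start each later stage from the preceding output. A successful stage has error at most $2c_1\delta_j=4c_1\delta_{j-1}$, as the next stage requires.

Since $\sum_j\beta_j<\beta$, the final error is at most $2c_1\varepsilon$ with probability at least $1-\beta$. The number of observations is at most
$$c\sum_j\frac{n_j^2\delta_j}{\beta_j}\le\frac{cn^2\varepsilon}\beta\sum_{j\ge0}2^{-j/2}\le\frac{cn^2\varepsilon}\beta.$$

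It remains to count operations. At each update, store the values of the current forecast at that update's design points. Given $\pi(\cdot|\mathbf x)$, computing $\pi^+(\cdot|\mathbf x)$ then takes at most $6n$ runs of the check and no further forecast evaluations. The cost of evaluation therefore grows linearly with the number of updates. If $N$ is the total sample size, there are at most $N$ updates, and forecasts are needed at no more than $N$ points. The procedure uses at most $6nN^2$ runs of the check, and each later evaluation uses at most $6nN$. ∎

**Proof of Theorem 3.** Let $e(\mathbf x)=\max_{j,l}|\hat H_j(t_l|\mathbf x)-H_j(t_l|\mathbf x)|$. Taking running maxima does not increase $e$, because $H_j$ is nondecreasing. Hence $Ee(\mathbf X)^2\le2L\varepsilon$.

Put $\bar H=1-H_0-H_1$, which is at least $1/M$ on $[0,1]$. The cumulative hazard of $T$ is $\int_0^tdH_1/\bar H$. We compare it with the sum in (1) in three steps.

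- Replacing the denominators by $\bar H(t_{l-1}|\mathbf x)$ changes the sum by at most $2M^2e(\mathbf x)$. This holds because the numerators are nonnegative and add up to at most one.
- Replacing $\hat H_1$ by $H_1$ then changes it by at most $2Me(\mathbf x)$. This follows from summation by parts, since $1/\bar H$ is nondecreasing and at most $M$.
- The resulting sum is within $c/L$ of the integral, since $H_1$ and $1/\bar H$ are Lipschitz in $t$.

Thus $\sup_{t\le1}|\hat F-F_0|\le c\{e(\mathbf x)+1/L\}$, which proves the first bound.

If a distribution function $F$ has density at least $1/M$ on $[0,1]$, then for every measurable $\tilde F$,
$$\int_0^1|I\{\tilde F(t)<u\}-I\{F(t)<u\}|\,dt\le2M\sup_{t\le1}|\tilde F(t)-F(t)|.\tag{A.4}$$
This gives the bound for $\hat Q_u$.

Let $\omega_i$ be $\hat\omega_i$ with $F_0$ in place of $\hat F$. On $[0,1]$ we have $1-\hat F\ge e^{-M}$ and $1-F_0\ge1/M$, so $E\sup_t|\hat\omega_i-\omega_i|\le c\varepsilon^{1/3}$. Also $\omega_i(t)=P(T_i\le t\mid Y_i,\mathbf X_i,d_i)$. The average of the $\omega_i$ is thus a conditional expectation of the empirical distribution function of the $T_i$. By Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, its expected uniform error is at most $cn_0^{-1/2}$. Applying (A.4) once more completes the proof. ∎

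**Proof of Corollary 1.** Under a law in $\mathcal T_1(P,\mathcal G_p)$, each $H_j(t|\cdot)$ has the form $a_0(1-\theta)+a_1\theta$, where $a_0,a_1\in[0,1]$ and $\theta$ is $m(\mathbf X)$ or $V$. By [A2], [A4] and Lemma 1, this law belongs to the model in dimension $p+1$.

Assume (a). Markov's inequality gives accuracy $\varepsilon$ at polynomial cost, and unused observations can be added to ensure $n\ge\varepsilon^{-2}$. Theorem 1 with $\beta=\varepsilon$ gives expected squared regression error at most $c\varepsilon$. This proves (b). Theorem 3 shows that (b) implies (c) and the final assertion. Finally, assume (c). Averaging $\hat F(t_l|\cdot)$ over fresh covariates estimates $P(T\le t_l)$ on a grid of mesh $\varepsilon$ at polynomial cost, and (A.4) gives (a). ∎

**Proof of Proposition 1.** The class satisfies [A2]. Use the notation $\theta,\phi$ of Proposition A.2. Under $\mathcal T_1$, $P(d=0|\mathbf X)$ is a known positive constant times $\theta(\mathbf X)$. A fixed multiple $\tilde B$ of $1-d$ therefore has conditional mean $\theta$.

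For $v=0$ or $v=V$, the statistic
$$\frac k{n(n-1)}\sum_{i\ne l}I(\mathbf X_i=\mathbf X_l)(\tilde B_i-v_i)(\tilde B_l-v_l)$$
is unbiased for $\|\theta-v\|^2$. Its kernel has second moment at most $ck$ and a bounded first projection, so its variance is at most $c(k/n^2+1/n)$. Let $\delta\in[\varepsilon,1]$. Since $k\ge\varepsilon^{-2}$, a sample of size $c\sqrt k/\delta$ estimates all of
$$\|\theta-V\|^2,\qquad E\theta,\qquad E\theta^2,\qquad E\{\phi(V)+\phi'(V)(\theta-V)\}$$
within $\delta$, with probability at least $9/10$.

If the first estimate is at most $\delta$, the last is within $c\delta$ of $E\phi(\theta)$. Otherwise the law is genuine, and the oscillation bound gives
$$E\phi(\theta)=\phi(E\theta)+\tfrac12\phi''(E\theta)\operatorname{Var}\theta+O(\varepsilon).$$
The second and third estimates then give $E\phi(\theta)$ within $c\delta$. By (7), we obtain $q_\tau$ within $c\delta$ in either case. To remove the constant factor, note that the $O(\varepsilon)$ term contributes at most $\varepsilon/2$ to the quantile error. Indeed, $E|\theta-E\theta|^3\le\varepsilon/4$ and $\phi'''/6\le\{\eta/(1-\eta)\}^3\le2\eta$, while $\lambda^{-1}\log$ is $2/\lambda$-Lipschitz on $[1/2,1]$ and $\eta\le\lambda/4$. All other errors can be made smaller than $\delta/2$ by shrinking the tolerance and threshold, at the price of a constant factor in sample size. This verifies the hypotheses of Theorem 1(ii).

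For the lower bound, take $m=1/2+b\sigma$ with $\sigma\in\{-1,1\}^k$ and $b^2=32A\varepsilon$. These functions lie in $\mathcal G$ for small $\varepsilon$. The Varshamov–Gilbert bound supplies $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. The corresponding squared distances are at least $16A\varepsilon$, so a successful estimate identifies the vector. The pairwise divergence per observation is $O(A\varepsilon)$. Fano's inequality now requires order $k/(A\varepsilon)$ observations; see Tsybakov (2009, Chapter 2) for both tools. ∎

**Proof of Corollary 2.** Put $h=\varepsilon^{1/3}$. Theorem 1 with $\beta=\varepsilon$, followed by Theorem 3, gives $E\|\hat F(t|\cdot)-F_0(t|\cdot)\|^2\le ch^2$ for all $t\le1$. We differentiate after Gaussian smoothing, as in Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2024). For standard normal $\mathbf Z$, let
$$\mathcal U\psi(\mathbf x)=E\psi\big(e^{-h}\mathbf x+(1-e^{-2h})^{1/2}\mathbf Z\big).$$
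If $\psi_k$ is the Hermite component of $\psi$ of degree $k$, then
$$\|\nabla\mathcal U\psi\|^2=\sum_kke^{-2hk}\|\psi_k\|^2\le\|\psi\|^2/h,$$
$$\|\nabla(\mathcal U\psi-\psi)\|^2\le h\sum_kk^2\|\psi_k\|^2=h\big(\|\nabla\psi\|^2+\|\nabla^2\psi\|^2\big).$$
Apply the first bound to $\hat F-F_0$ and the second to $F_0$. This gives $E\|\nabla\mathcal U\hat F-\nabla F_0\|^2\le ch$. By Cauchy–Schwarz, replacing $F_0$ by $\mathcal U\hat F$ in $\Sigma$ causes expected error at most $ch^{1/2}$.

Finally,
$$\nabla\mathcal U\psi(\mathbf x)=(e^{2h}-1)^{-1/2}E\big\{\mathbf Z\,\psi\big(e^{-h}\mathbf x+(1-e^{-2h})^{1/2}\mathbf Z\big)\big\}.$$
Drawing $t$, $\mathbf X$ and two independent copies of $\mathbf Z$ gives an unbiased estimate of the smoothed matrix, whose entries have variance at most $h^{-2}$. Averaging $\lceil p^2h^{-3}\rceil$ draws adds expected error at most $h^{1/2}$. ∎

**Proof of Corollary 3.** In this proof $\pi$ is the circle constant. Put $b=(\pi\sqrt p)^{-s}/8$. On $\{0,1\}^p$,
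$$m_S(\mathbf x)=\tfrac12+b\chi_S(\mathbf x)=\tfrac12+b\cos(\pi\sqrt p\,y),\qquad y=p^{-1/2}\sum_{j\in S}x_j.$$
The first $s$ derivatives in $y$ are bounded by one. Let $\mathcal G$ be the closure of these functions under [A2], and let $P$ be uniform on $\{0,1\}^p$.

In $\mathcal T_2(P,\mathcal G)$, each $H_j(t|\cdot)$ is either a quadratic polynomial in $m\in\mathcal G$ or an affine function of $(V_1,V_2)$, with bounded coefficients. Together with Lemma 1, this places $\mathcal T_2$ in the stated model in dimension $p+3$. Theorem 2 therefore gives, from paired responses and at polynomial cost, an estimate with $\|\hat m-m_S\|^2\le b^2/8$ with probability at least $9/10$.

The pairs can be simulated. A noisy parity response $Z$ has conditional mean $\chi_S/2$. Given $Z$, draw signs $(z_1,z_2)$ with probabilities
$$\tfrac14+b^2z_1z_2+bZ(z_1+z_2).$$
These are nonnegative because $b\le1/8$, and they sum to one. Their conditional expectations given $\mathbf X$ are $\prod_{j=1}^2(1/2+b\chi_Sz_j)$. The responses $(1+z_j)/2$ are thus conditionally independent with mean $m_S$.

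On success, the sign $\hat\chi$ of $\hat m-1/2$ agrees with $\chi_S$ on at least $7/8$ of the cube. Let $\mathbf X^{(j)}$ be a uniform $\mathbf X$ with its $j$th bit flipped. Then $\hat\chi(\mathbf X)\hat\chi(\mathbf X^{(j)})$ equals $(-1)^{I(j\in S)}$ with probability at least $3/4$. A majority of $O(\log p)$ draws for each $j$ recovers $S$ with high probability. ∎
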